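# On the Number of Healthy Equilibria of a Networked SIS Epidemic Model with Cooperative and Antagonistic Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the disease-free (healthy) equilibria of the networked SIS model of She, Liu, Sundaram, and Paré, in which communities cooperate when their opinions have the same sign and are antagonistic otherwise. For $n$ strongly connected communities, the number $N$ of these equilibria is at most $2^{n-1}$ and is #P-hard to compute. For every weight-balanced opinion network, we show that the deficit $\ln(2^n/N)$ equals a capacity, given by a convex quadratic program, up to a logarithmic factor that cannot be removed. For undirected vertex-transitive networks, we determine the deficit up to universal constants by an explicit formula. The formula gives the order of the deficit on tori of every dimension, over a range of coupling strengths, with a transition at dimension four. We also give conditions under which most of the equilibria without neutral opinions are stable, or most are unstable.

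## I. Introduction

### A. Motivation

Disagreement about an epidemic can outlast the epidemic. The model of [1] captures this effect by letting the sign of each social tie depend on the current opinions. Besides the state in which every community dismisses the disease, it has dissensus-healthy equilibria, where there is no infection and yet some communities remain concerned.

How many such states can an epidemic leave behind? Their number measures how much of its history a society can retain. After division by $2^n$, it is also the probability that a disease-free society, split at random into two extreme camps, keeps that split forever. In this work we determine how the number depends on the opinion network.

### B. Literature Review

SIS epidemics were coupled with cooperative opinion dynamics in [2], and with a state-dependent version of the Altafini model [3] in [1]. In [1, Thm. 1], each healthy equilibrium is shown to solve a linear system determined by its sign pattern. The proof there assigns an equilibrium to every pattern, but the solution of the system need not have the signs used to form it. The higher-order model of [4] has the same opinion equation. That work notes that healthy equilibria may be nonunique and does not count them. Counting results are known for bivirus models [5], and polarized equilibria have been studied under biased assimilation [6]. We know of no earlier estimate of the number of equilibria of the model in [1].

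Our problem turns out to be a hard-wall problem for the forest matrix [7] applied to random signs. For Gaussian fields, such problems are governed by capacities [8], [9]. The closest case is the membrane model, whose critical dimension is four [10]. In dimensions two and three, [11] finds the order of its log-probability of positivity by combining chaining, a correlation inequality, and a change of measure. Our lower bounds on $N$ follow that scheme.

These works treat Gaussian fields on Euclidean lattices or spaces. We need bounds for signs, whose means cannot be shifted beyond one, with constants independent of the graph. For this we borrow three further ideas: the divisible sandpile [12], localization in a spectral embedding [13], and the splitting of a Rademacher sum into its largest terms and a Gaussian-like remainder [14].

### C. Contribution

For strongly connected networks, we obtain the following results.

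1. We identify the healthy equilibria with the sign vectors in an explicit cone, and show that counting them is #P-hard.
2. For weight-balanced networks, we determine the deficit up to a logarithmic factor. Both bounds are attained in order.
3. For undirected vertex-transitive networks, we determine the deficit up to universal constants. For undirected networks with unit weights, we find its largest possible order in terms of the minimum degree.
4. We use these estimates to count stable healthy equilibria, under explicit conditions on the reproduction number.

### D. Outline of the article

Section II presents the model and Section III collects known tools. Section IV characterizes the healthy equilibria, Section V counts them, and Section VI treats their stability. Sections VII and VIII contain examples and conclusions. The proofs are in the Appendix.

### E. Notations

We write $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_S$ is the indicator vector of $S$. Vector inequalities are entrywise, and $\gg$ means strict inequality in every entry. The Euclidean norm is $\|\cdot\|$, and $F_i$ is the $i$th row of a matrix $F$. Let $sgnm(z)=1$ for $z\ge0$ and $sgnm(z)=-1$ otherwise.

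The letters $c,C$ denote positive universal constants that may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$. For $m\in[-1,1]^n$, let $\mathbb P_m$ be the law of a vector $Y\in\{\pm1\}^n$ with independent entries and mean $m$. In particular, $\mathbb P_0$ is uniform.

## II. Modeling and Problem Formulation

### A. Coupled Epidemic-Opinion Dynamics

Community $i\in[n]$ has an infected proportion $x_i\in[0,1]$ and an opinion $o_i\in[-\frac12,\frac12]$. It listens to community $j$ with weight $a_{ij}\ge0$, where $a_{ii}=0$. Let $d_i=\sum_ja_{ij}$ and $L=\operatorname{diag}(d_i)-[a_{ij}]$. The model of [1] is

$$\dot x=-D(o)x+(I-\operatorname{diag}(x))B(o)x,\tag{1}$$

$$\dot o=x-\big(\Phi(o)L\Phi(o)+I\big)o-\tfrac12\mathbf 1,\tag{2}$$

where $\Phi(o)=\operatorname{diag}(sgnm(o_i))$. The matrix $D(o)$ is diagonal with entries $\delta_{\min}+(\delta_i-\delta_{\min})(o_i+\frac12)$. The matrix $B(o)$ has entries $\beta_{ij}-(\beta_{ij}-\beta_{\min})(o_i+\frac12)$ on the edges of the epidemic graph, and zeros elsewhere. The following assumption holds throughout.

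**Assumption 1.** We have $n\ge2$, $\delta_i\ge\delta_{\min}>0$, and $\beta_{ij}\ge\beta_{\min}>0$ on epidemic edges. The epidemic and opinion graphs are strongly connected.

The opinion network is *weight-balanced* if $\sum_ja_{ji}=d_i$ for all $i$. This includes all undirected networks, for which we denote the eigenvalues of $L$ by $\lambda_1,\dots,\lambda_n$. The network is *vertex-transitive* if its weight-preserving automorphisms act transitively on $[n]$.

### B. Problem Statements

**Definition 1.** An equilibrium $(\mathbf 0,o^*)$ of (1)–(2) is *healthy*. It is *nondegenerate* if $o_i^*\ne0$ for all $i$. Let $N$ and $N^\circ$ be the numbers of healthy and of nondegenerate healthy equilibria. The *deficits* are

$$\Delta=\ln(2^n/N),\qquad \Delta^\circ=\ln(2^n/N^\circ).$$

Our goal is to find their order. Since $\Delta\le\Delta^\circ$, we bound $\Delta$ from below and $\Delta^\circ$ from above. Both depend only on (2), so the counts also apply to the model of [4] on a connected opinion graph.

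## III. Preliminaries

The forest matrix $P=(I+L)^{-1}$ has positive entries and unit row sums [7], and $P_{ii}\ge1/(1+d_i)$. For weight-balanced networks it also has unit column sums. Set

$$\sigma_i=\|P_i\|,\qquad \sigma=\max_i\sigma_i\in[n^{-1/2},1].$$

**Lemma 1.** Let $Y$ have law $\mathbb P_m$, and let $v\in\mathbb R^n\setminus\{\mathbf 0\}$.

1. (Harris [15]) Nondecreasing functions of $Y$ are nonnegatively correlated.
2. (Hoeffding [16]) We have $\mathbb E\exp(v^T(Y-m))\le e^{\|v\|^2/2}$. Hence $\mathbb P_m(v^T(Y-m)\ge t\|v\|)\le e^{-t^2/2}$ for $t\ge0$. Also, the maximum of $|v^T(Y-m)|$ over $K$ vectors of norm at most $r$ has mean at most $r\sqrt{2\ln(2K)}$.
3. (Szarek [17]) If $m=\mathbf 0$, then $\mathbb E|v^TY|\ge\|v\|/\sqrt2$.
4. (Talagrand [18]) If $m=\mathbf 0$ and $\emptyset\ne\mathcal S\subseteq\{\pm1\}^n$, then $\mathbb E\exp(\operatorname{dist}(Y,\operatorname{conv}\mathcal S)^2/16)\le2^n/|\mathcal S|$.

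**Lemma 2.** If $\mathcal S\subseteq\{\pm1\}^n$ and $\mathbb P_m(\mathcal S)>0$, then $\ln(2^n/|\mathcal S|)\le\|m\|^2-2\ln\mathbb P_m(\mathcal S)$.

Let $R(o)$ be the spectral radius of $D(o)^{-1}B(o)$, which is the Opinion-Dependent Reproduction Number of [1].

**Lemma 3** ([1, Props. 1 and 3, Lemma 9, Thm. 4])**.** The function $R$ is nonincreasing in $o$. A nondegenerate healthy equilibrium is locally exponentially stable if $R(o^*)<1$, and unstable if $R(o^*)>1$.

## IV. Healthy Equilibria of Epidemic-Opinion Dynamics

We record the side of community $i$ by $y_i=-sgnm(o_i)$. Thus $y_i=1$ marks a skeptic and $y_i=-1$ a believer. Define

$$\mathcal A=\{y\in\{\pm1\}^n:Py\ge\mathbf 0\},\qquad \mathcal A^\circ=\{y\in\{\pm1\}^n:Py\gg\mathbf 0\}.$$

**Proposition 1.**

1. The formula $o_i^*=-\frac12y_i(Py)_i$ gives a bijection from $\mathcal A$ onto the healthy equilibria. It maps $\mathcal A^\circ$ onto the nondegenerate ones.
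2. If $(Py)_i>0$ for every $i$ with $y_i=-1$, then $y\in\mathcal A^\circ$.
3. Starting from $x=\mathbf 0$ and $o=-y/2$, no community ever changes side if and only if $y\in\mathcal A$.

**Remark 1.** We always have $\mathbf 1\in\mathcal A^\circ$. Since $P$ is invertible, $\mathcal A$ never contains both $y$ and $-y$. Therefore $1\le N^\circ\le N\le2^{n-1}$. On the complete graph with unit weights, $Py=(y+(\mathbf 1^Ty)\mathbf 1)/(n+1)$, so $N=2^{n-1}$ for odd $n$. For $n=3$, one equilibrium is $o^*=(0,-\frac14,-\frac14)^T$. Thus degenerate equilibria, which [1, Cor. 2] excludes, do occur.

**Proposition 2.** Computing $N$ is #P-hard, even for undirected networks with weights in $\{\frac1{10},\frac35\}$.

## V. Counting the Healthy Equilibria

### A. Weight-Balanced Networks

For a uniformly random pattern $Y$, the entry $(PY)_i$ has standard deviation $\sigma_i$. The next quantity is the least cost of a bias toward skepticism that raises every entry by one standard deviation.

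**Definition 2** (Opinion Capacity)**.**

$$\mathrm{Cap}=\min\{\|h\|^2:\ h\in\mathbb R^n,\ (Ph)_i\ge\sigma_i\ \text{ for all }i\}.$$

The choice $h=\sigma\mathbf 1$ gives $\mathrm{Cap}\le n\sigma^2\le n$. For weight-balanced networks, $\|Ph\|\le\|h\|$, so $\mathrm{Cap}\ge\sum_i\sigma_i^2$.

**Theorem 1.** If the opinion network is weight-balanced, then

$$\frac{\mathrm{Cap}}{16}\le\Delta\le\Delta^\circ\le2\,\mathrm{Cap}\,\ln\frac{6n}{\mathrm{Cap}}.$$

The first inequality also holds without weight balance.

In particular, every undirected network satisfies

$$16\Delta\ge\sum_i\sigma_i^2=\sum_k(1+\lambda_k)^{-2}.\tag{3}$$

The obstacle in the upper bound is that a multiple of the optimal $h$ may have entries above one, so it need not be the mean of a sign vector. The next lemma spreads the excess over the network.

**Lemma 4.** Suppose that the network is weight-balanced. For every $g\ge\mathbf 0$ there is $m\in[0,1]^n$ such that $\|m\|\le\|g\|$, and $(Pm)_i=(Pg)_i$ whenever $m_i<1$.

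Communities with $m_i=1$ are certain to be skeptics, and by Proposition 1 their constraints can be ignored.

**Remark 2.** Weight balance cannot be dropped. Consider a star whose hub listens to each leaf with weight $1/(n-1)$, and whose leaves listen to the hub with weight $1/2$. Each leaf has $P_{ii}\ge2/3$ and so must be a skeptic, which gives $\Delta\ge(n-1)\ln2$. However, all entries in the hub's column of $P$ are at least $1/6$, so $\mathrm{Cap}\le36$.

### B. Vertex-Transitive Networks

In an undirected vertex-transitive network, every row of $P$ has the same entries $p_1\ge\dots\ge p_n$, and $\mathrm{Cap}=n\sigma^2$. Let

$$q=\lceil\ln(e/\sigma)\rceil\le n,\qquad \tilde p_j=\min(p_j,p_q).$$

The *level* of $j$ is the least integer $\ell\ge0$ with $\tilde p_j\le\sigma^2e^{2^\ell}$. Let $s_\ell^2$ be the sum of $\tilde p_j^2$ over the indices of level $\ell$, and define

$$\eta=\eta_1+\eta_2,\qquad \eta_1=\sum_{j\le q}p_j,\qquad \eta_2=\sum_{\ell\ge0}2^{\ell/2}s_\ell.$$

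**Theorem 2.** There are universal constants $c,C>0$ such that every undirected vertex-transitive opinion network, with arbitrary weights, satisfies

$$c\,n\eta^2\le\Delta\le\Delta^\circ\le C\,n\eta^2.$$

Thus one row of the forest matrix determines the order of the deficit. Computing $\eta$ requires only solving one linear system and sorting the solution. The upper bound rests on the following lemma, which holds for every network.

**Lemma 5.** Let $F\in\mathbb R^{n\times n}$ satisfy $\|P_i-F_i\|_1\le\alpha$ and $\|F_i\|\le\sigma$ for all $i$, and let $M\ge1$. Suppose that for each $\ell\ge0$ there is a map $\pi_\ell:[n]\to[n]$ that takes at most $Me^{6\cdot2^\ell}$ values and satisfies $\|F_i-F_{\pi_\ell(i)}\|\le r_\ell$ for all $i$. Then

$$\Delta^\circ\le CM+Cn\Big(\alpha+\sigma+\sum_{\ell\ge0}2^{\ell/2}r_\ell\Big)^2.$$

### C. Undirected Networks

Lemma 5 also gives a bound that has no logarithm and needs no transitivity.

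**Theorem 3.** Every undirected opinion network satisfies $\Delta^\circ\le Cn\max_iP_{ii}$.

**Corollary 1.** For an undirected network with unit weights, minimum degree $d_{\min}$, and average degree $d_{\rm av}$,

$$\frac{n}{16(1+d_{\rm av})^2}\le\Delta\le\Delta^\circ\le\frac{Cn}{d_{\min}}.$$

**Remark 3.** Whenever $d_{\min}\to\infty$, such a network has $2^{n-o(n)}$ healthy equilibria, whatever its geometry. Nevertheless, if $d_{\rm av}=o(\sqrt n)$, the fraction of sign patterns that belong to an equilibrium tends to zero.

## VI. Stability Analysis of the Healthy Equilibria

### A. Mild Viruses

If $R(-\frac12\mathbf 1)<1$, Lemma 3 shows that all $N^\circ$ nondegenerate healthy equilibria are locally exponentially stable. The number of stable healthy equilibria then lies between $N^\circ$ and $N$, so Theorems 1–3 apply to it directly.

### B. Moderate Viruses

If $R(\frac12\mathbf 1)<1<R(-\frac12\mathbf 1)$, the consensus-healthy state is unstable. Many dissensus-healthy states can still be stable.

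**Theorem 4.** Let $\epsilon_1=\sigma\sqrt{2\ln(4n)}$ and $\epsilon_2=\sigma\sqrt{\Delta^\circ/2+\ln n}$.

1. If $\epsilon_1\le\frac12$ and $R(-\epsilon_1\mathbf 1)<1$, then at least $2^{n-2}e^{-n\epsilon_1^2}$ healthy equilibria are locally exponentially stable.
2. Suppose that $\epsilon_2\le\frac12$. At least $(1-\frac1n)N^\circ$ nondegenerate healthy equilibria are locally exponentially stable if $R(-\epsilon_2\mathbf 1)<1$. At least that many are unstable if $R(\epsilon_2\mathbf 1)>1$.

**Remark 4.** For undirected networks with unit weights, the proof of Corollary 1 gives $\sigma^2\le2/d_{\min}$. Hence $\epsilon_1\to0$ if $d_{\min}/\ln n\to\infty$, and $\epsilon_2\to0$ if $d_{\min}/\sqrt n\to\infty$. In the latter case, the stability of a typical nondegenerate healthy equilibrium is governed by the reproduction number near the neutral opinion $o=\mathbf 0$.

## VII. Examples

**Corollary 2.** Let the opinion network be the nearest-neighbor torus $(\mathbb Z/\Lambda\mathbb Z)^d$, with $\Lambda\ge3$ and all weights equal to $\kappa\in[2,\Lambda^2]$. With constants depending only on $d$,

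$$\Delta\asymp\Delta^\circ\asymp\begin{cases}n\kappa^{-d/2},&d\le3,\\ n\kappa^{-2}(\ln\kappa)^2,&d=4,\\ n\kappa^{-2}(\ln\kappa)^{4/d},&d\ge5.\end{cases}$$

The proof shows that $\mathrm{Cap}\asymp n\kappa^{-d/2}$ for $d\le3$, and $\mathrm{Cap}\asymp n\kappa^{-2}\ln\kappa$ for $d=4$. Therefore the lower bound of Theorem 1 is attained in order for $d\le3$, and its upper bound for $d=4$.

The upper bound of Corollary 1 is also attained. Join $K$ cliques of size $d_{\min}+1$ in a chain by single edges. Vectors that are constant on each clique satisfy $f^TLf\le2\|f\|^2$, so $L$ has at least $K$ eigenvalues in $[0,2]$. By (3), $\Delta\ge n/(144(d_{\min}+1))$.

## VIII. Conclusion

We have determined the deficit of the number of healthy equilibria up to a logarithmic factor on weight-balanced networks, and up to universal constants on undirected vertex-transitive networks. We do not know a constant-factor formula for all weight-balanced networks. Counting endemic equilibria also remains open, since their sign conditions depend on the infection levels.

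## References

[1] B. She, J. Liu, S. Sundaram, and P. E. Paré, "On a networked SIS epidemic model with cooperative and antagonistic opinion dynamics," *IEEE Trans. Control Netw. Syst.*, 2022; arXiv:2102.12834.

[2] W. Xuan, R. Ren, P. E. Paré, M. Ye, S. Ruf, and J. Liu, "On a network SIS model with opinion dynamics," *IFAC-PapersOnLine*, 2020.

[3] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Autom. Control*, 2013.

[4] S. Samadi, J. I. Caiza, S. Gracy, and P. E. Paré, "A networked SIS epidemic–opinion model with higher-order interactions," arXiv:2608.31032.

[5] B. D. O. Anderson and M. Ye, "Equilibria analysis of a networked bivirus epidemic model using Poincaré–Hopf and manifold theory," arXiv:2210.11044.

[6] W. Xia, M. Ye, J. Liu, M. Cao, and X.-M. Sun, "Analysis of a nonlinear opinion dynamics model with biased assimilation," arXiv:1912.01778.

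[7] P. Chebotarev and R. Agaev, "Forest matrices around the Laplacian matrix," *Linear Algebra Appl.*, 2002.

[8] E. Bolthausen, J.-D. Deuschel, and O. Zeitouni, "Entropic repulsion of the lattice free field," *Comm. Math. Phys.*, 1995.

[9] N. Feldheim, O. Feldheim, and S. Muirhead, "Persistence and entropic repulsion of stationary Gaussian fields with spectral singularity at the origin," arXiv:2605.20587.

[10] N. Kurt, "Maximum and entropic repulsion for a Gaussian membrane model in the critical dimension," *Ann. Probab.*, 2009.

[11] S. Buchholz, J.-D. Deuschel, N. Kurt, and F. Schweiger, "Probability to be positive for the membrane model in dimensions 2 and 3," arXiv:1810.05062.

[12] L. Levine and Y. Peres, "Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile," *Potential Anal.*, 2009.

[13] J. R. Lee, S. Oveis Gharan, and L. Trevisan, "Multiway spectral partitioning and higher-order Cheeger inequalities," *J. ACM*, 2014.

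[14] S. J. Montgomery-Smith, "The distribution of Rademacher sums," *Proc. Amer. Math. Soc.*, 1990.

[15] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, 1960.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[17] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, 1976.

[18] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, 1995.

[19] C. Greenhill, "The complexity of counting colourings and independent sets in sparse graphs and hypergraphs," *Comput. Complexity*, 2000.

[20] E. Michta and G. Slade, "Asymptotic behaviour of the lattice Green function," arXiv:2101.04717.

## Appendix

*Proof of Lemma 2:* The density of $\mathbb P_m$ with respect to $\mathbb P_0$ is $\prod_j(1+m_jy_j)$. Its second moment is $\prod_j(1+m_j^2)\le e^{\|m\|^2}$. By Cauchy–Schwarz, $\mathbb P_m(\mathcal S)^2\le e^{\|m\|^2}\mathbb P_0(\mathcal S)$. ∎

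*Proof of Proposition 1:* Set $x=\mathbf 0$ and $u=\Phi(o)o=(|o_i|)_i$. While the sign pattern is $y$, multiplying (2) by $\Phi(o)$ gives

$$\dot u=\tfrac12y-(I+L)u.\tag{4}$$

1) At an equilibrium, $\frac12Py=u\ge\mathbf 0$, so $y\in\mathcal A$ and $o$ has the stated form. Conversely, let $y\in\mathcal A$ and $u=\frac12Py\in[0,\frac12]^n$. If $y_i=1$, then $(1+d_i)u_i=\frac12+\sum_ja_{ij}u_j>0$. Hence $o_i=-y_iu_i$ satisfies $sgnm(o_i)=-y_i$ for every $i$, and $(\mathbf 0,o)$ is an equilibrium. It is nondegenerate exactly when $u\gg\mathbf 0$.

2) Let $f=Py$ attain its minimum at $i$. If $y_i=-1$, then $f_i>0$ by hypothesis. Otherwise $f_i=1-(Lf)_i\ge1$.

3) The solution of (4) with $u(0)=\frac12\mathbf 1$ is

$$u(t)=\tfrac12Py+\tfrac12e^{-t(I+L)}(\mathbf 1-Py).$$

The matrix exponential is nonnegative, has a positive diagonal, and tends to zero. If $y\in\mathcal A$, then $u(t)\gg\mathbf 0$ for all $t$, so no switch occurs. Otherwise some entry of this solution becomes negative, so the pattern cannot persist. ∎

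*Proof of Proposition 2:* Counting independent sets in 3-regular graphs is #P-complete [19]. The count is multiplicative over components, so consider a connected 3-regular graph. Give its edges weight $1/10$, and attach two new leaves to every vertex with weight $3/5$.

A set $S$ of believers gives an equilibrium exactly when $v=P\mathbf 1_S\le\frac12\mathbf 1$. Each leaf has $P_{ii}\ge5/8$, so such an $S$ contains no leaf. For any $S$ without leaves, the value of $v$ at a leaf is $3/8$ of its value at the parent. Eliminating the leaves gives

$$2.05\,v_i=\mathbf 1_S(i)+0.1\sum_{j\sim i}v_j$$

on the original graph.

If $S$ contains adjacent vertices $i,j$ with $v_i\le v_j$, then $1.95v_i\ge1$, so $v_i>\frac12$. If $S$ is nonempty and independent, let $\bar v=\max_iv_i$. Outside $S$ we have $v_i<0.15\bar v$. The maximum is therefore attained in $S$, and $2.05\bar v\le1+0.045\bar v$, which gives $\bar v<\frac12$. Thus $N$ is the number of independent sets. ∎

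*Proof of Lemma 4:* The map with coordinates

$$w\mapsto\frac{\big(g_i-1+\sum_ja_{ij}w_j\big)_+}{1+d_i}$$

is a contraction in the maximum norm. Let $w\ge\mathbf 0$ be its fixed point, and put $m=g-(I+L)w$. Then $m_i=\min(1,g_i+\sum_ja_{ij}w_j)\in[0,1]$, and $w_i=0$ whenever $m_i<1$. Since $Pm=Pg-w$, the asserted equality holds.

By weight balance,

$$m^T(g-m)=\sum_jw_j\Big(m_j+\sum_ia_{ij}(m_j-m_i)\Big).$$

This is nonnegative because $m_j=1$ whenever $w_j>0$. Hence $\|m\|^2\le m^Tg\le\|m\|\|g\|$. ∎

*Proof of Theorem 1:* For the lower bound, let $Y$ be uniform and $m=\mathbb E[Y\mid Y\in\mathcal A]$. The indicator of $\mathcal A$ and the function $((PY)_i)_+$ are nondecreasing. By parts 1) and 3) of Lemma 1,

$$(Pm)_i=\mathbb E\big[((PY)_i)_+\mid Y\in\mathcal A\big]\ge\tfrac12\mathbb E|(PY)_i|\ge\frac{\sigma_i}{2\sqrt2}.$$

Thus $\mathrm{Cap}\le8\|m\|^2$. A sign with mean $m_j$ has entropy at most $\ln2-m_j^2/2$. Subadditivity of entropy gives $\ln N\le n\ln2-\|m\|^2/2$, and so $\mathrm{Cap}\le16\Delta$.

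For the upper bound, let $h$ attain the capacity. Replacing its entries by their absolute values preserves feasibility, so we may take $h\ge\mathbf 0$. Let $\tau=\sqrt{2\ln(1+n/\mathrm{Cap})}$, and let $m$ now be given by Lemma 4 with $g=\tau h$. If $m_i<1$, then $(Pm)_i\ge\tau\sigma_i$, and Hoeffding's inequality gives

$$\mathbb P_m\big((PY)_i>0\big)\ge1-e^{-\tau^2/2}=(1+\mathrm{Cap}/n)^{-1}.$$

By Harris's inequality, these events all occur with probability at least $e^{-\mathrm{Cap}}$. If $m_i=1$, then $Y_i=1$ almost surely. Part 2) of Proposition 1 therefore gives $\mathbb P_m(\mathcal A^\circ)\ge e^{-\mathrm{Cap}}$. By Lemma 2 and $\mathrm{Cap}\le n$,

$$\Delta^\circ\le(\tau^2+2)\,\mathrm{Cap}\le2\,\mathrm{Cap}\ln(2en/\mathrm{Cap}).$$

Since $2e<6$, the claim follows. ∎

*Proof of Lemma 5:* Choose $\ell^*$ with $Me^{6\cdot2^{\ell^*}}\ge n$. Let $\rho_{\ell^*}$ be the identity, and let $\rho_\ell=\pi_\ell\circ\rho_{\ell+1}$ for $\ell<\ell^*$. The fibers of these maps form nested partitions, so we can list the communities so that every fiber is an interval.

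For each $\ell\le\ell^*$, cut the list after every $K_\ell$th fiber of $\rho_\ell$, where $K_\ell=\lceil e^{7\cdot2^\ell}\rceil$. There are at most $M\sum_\ell e^{-2^\ell}\le M$ cuts. They leave at most $2M$ cells, and $\rho_\ell$ takes at most $K_\ell$ values on each cell.

Write

$$F_i=F_{\rho_0(i)}+\sum_{\ell<\ell^*}\big(F_{\rho_{\ell+1}(i)}-F_{\rho_\ell(i)}\big).$$

The $\ell$th increment has norm at most $r_\ell$, and takes at most $K_{\ell+1}$ values on a cell. Put $w=\alpha+\sigma+\sum_\ell2^{\ell/2}r_\ell$. Since $|Y_j-m_j|\le2$, part 2) of Lemma 1 gives a universal $C_1$ such that, for every $m$ and every cell $J$,

$$\mathbb E_m\max_{i\in J}|(P(Y-m))_i|\le C_1w.$$

Let $\mu=2C_1w$. If $\mu>1$, then $\Delta^\circ\le n\ln2\le n\mu^2$ and we are done. Otherwise take $m=\mu\mathbf 1$, so that $Pm=\mu\mathbf 1$. By Markov's inequality, $PY$ is positive throughout a given cell with probability at least $1/2$. Harris's inequality gives $\mathbb P_m(\mathcal A^\circ)\ge2^{-2M}$, and Lemma 2 gives $\Delta^\circ\le n\mu^2+4M\ln2$. ∎

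*Proof of Theorem 2:* Since $\tilde p_j\le\sigma$, every nonempty level has $2^\ell\le2q$. Hence the sum of $2^\ell$ over nonempty levels is at most $4q$. The triangle and Cauchy–Schwarz inequalities give

$$\eta_2\le2\sqrt q\,\|\tilde p\|,\qquad \sigma\le\eta\le3\sigma\sqrt q.\tag{5}$$

*Step 1: the upper bound.* Let $F=\min(P,p_q)$ entrywise, so that $\|P_i-F_i\|_1\le\eta_1$ and $\|F_i\|\le\sigma$. Fix $\ell\ge0$ and put

$$b=\min(p_q,\sigma^2e^{2^\ell}),\quad H=\min(P,b),\quad t=e^{-3\cdot2^\ell},\quad T=(I+tL)^{-1}.$$

Let $g$ and $\hat g$ be the $j$th columns of $P$ and $H$. Across every edge, the increment of $\hat g$ lies between zero and the increment of $g$. Therefore

$$\hat g^TL\hat g\le\hat g^TLg\le\hat g^T(I+L)g=\hat g_j\le b.$$

The matrix $T$ is symmetric and stochastic, and $tL-(I-T)$ is positive semidefinite. Thus

$$\sum_{i,k}T_{ik}(\hat g_i-\hat g_k)^2=2\hat g^T(I-T)\hat g\le2tb.$$

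Summing over $j$ and using transitivity, we obtain $\sum_kT_{ik}\|H_i-H_k\|^2\le2tb$ for every $i$.

It follows that the ball $\{k:\|H_i-H_k\|\le2\sqrt{tb}\}$ has $T_i$-mass at least $1/2$. Also,

$$\|T_i\|^2=\frac1n\sum_k(1+t\lambda_k)^{-2}\le\sigma^2/t^2.$$

By Cauchy–Schwarz, the ball contains at least $t^2/(4\sigma^2)$ communities. A maximal disjoint family of such balls therefore has at most $4n\sigma^2e^{6\cdot2^\ell}$ members, and every row of $H$ is within $4\sqrt{tb}\le4\sigma e^{-2^\ell}$ of the row of one of their centers.

Finally, $\|F_i-H_i\|\le\sum_{r>\ell}s_r$. Lemma 5 applies with

$$M=4n\sigma^2,\qquad r_\ell=4\sigma e^{-2^\ell}+2\sum_{r>\ell}s_r.$$

Since $\sum_\ell2^{\ell/2}r_\ell\le C(\sigma+\eta_2)$, it gives $\Delta^\circ\le Cn\eta^2$.

*Step 2: a test by Riesz products.* Let $\vartheta$ map the values $p_j$ into $[0,1]$, and put $\Theta_{ij}=\vartheta(P_{ij})$. Let $(i,k)$ be a random pair with law $(P^2)_{ik}/n$, and put $W=\langle\Theta_i,\Theta_k\rangle$. We claim that

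$$n\Big(\sum_j\vartheta(p_j)p_j\Big)^2\le16\Delta\;\mathbb Ee^W.\tag{6}$$

Let $Y$ be uniform, and let $Y+h$ be its nearest point in $\operatorname{conv}\mathcal A$. Then $Ph\ge-PY$. Part 4) of Lemma 1 and Jensen's inequality give $\mathbb E\|h\|^2\le16\Delta$.

Define $\nu_i=\prod_j(1-\Theta_{ij}Y_j)\ge0$. By independence, $\mathbb E[\nu_iY_j]=-\Theta_{ij}$ and

$$\mathbb E\|P\nu\|^2=\sum_{i,k}(P^2)_{ik}\prod_j(1+\Theta_{ij}\Theta_{kj})\le n\,\mathbb Ee^W.$$

Consequently,

$$n\sum_j\vartheta(p_j)p_j=-\mathbb E[\nu^TPY]\le\mathbb E[\nu^TPh]\le\big(16\Delta\,n\,\mathbb Ee^W\big)^{1/2},$$

which proves (6).

To estimate $W$, note that $(P^2)_{ik}=\langle P_i,P_k\rangle\le\sigma^2$. Hence, for nonnegative symmetric matrices $U,V$ with constant row sums $t_U,t_V$,

$$\mathbb E\langle U_i,V_k\rangle\le\sigma^2t_Ut_V.\tag{7}$$

*Step 3: the term $\eta_1$.* Take $\vartheta=1$ above $p_q$ and $\vartheta=0$ below $p_q$. Choose $\vartheta(p_q)$ so that the rows of $\Theta$ sum to $q$. Then $\sum_j\vartheta(p_j)p_j=\eta_1$ and $0\le W\le q$, while (7) gives $\mathbb EW\le\sigma^2q^2$. By convexity, $e^W\le1+We^q/q$. Since $e^q\le e^2/\sigma$,

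$$\mathbb Ee^W\le1+e^2\sigma q\le C.$$

Thus (6) gives $\eta_1\le C\sqrt{\Delta/n}$.

*Step 4: the term $\eta_2$.* Call a level $\ell\ge1$ *active* if $s_\ell\ge2^{\ell/2}p_q$. If $j$ has active level $\ell$, set

$$\vartheta(p_j)=\frac{2^{\ell/2}\tilde p_j}{4s_\ell}\le\frac14,$$

and set $\vartheta(p_j)=0$ otherwise. Level zero contributes at most $\sigma$ to $\eta_2$. The other inactive levels contribute at most $4qp_q\le4\eta_1$. Hence

$$\sum_j\vartheta(p_j)p_j\ge\tfrac14(\eta_2-\sigma-4\eta_1).\tag{8}$$

Consider the entries of level $r\ge1$ in a row of $\Theta$. Their squares sum to at most $2^r/16$. At this level $\tilde p_j>\sigma^2e^{2^{r-1}}$, so the $\tilde p_j$ sum to at most $s_r^2\sigma^{-2}e^{-2^{r-1}}$. Since $s_r\le\sigma$, the entries of $\Theta$ at this level sum to at most $2^{r/2}e^{-2^{r-1}}/\sigma$.

For $\ell\ge0$, let $\Theta^{>\ell}$ retain only the entries of level above $\ell$. Its row sums are at most $Ce^{-2^{\ell-1}}/\sigma$, and $\Theta^{>0}=\Theta$. Applying Cauchy–Schwarz to the remaining entries gives

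$$W\le2^{\ell-3}+\langle\Theta_i^{>\ell},\Theta_k\rangle+\langle\Theta_i,\Theta_k^{>\ell}\rangle.$$

By (7) and Markov's inequality, $\mathbb P(W>1+2^{\ell-3})\le Ce^{-2^{\ell-1}}$ for every $\ell\ge0$. Therefore

$$\mathbb Ee^W\le e^2+C\sum_{\ell\ge0}e^{1+2^{\ell-2}}e^{-2^{\ell-1}}\le C.$$

Now (6) and (8) give $\eta_2\le\sigma+4\eta_1+C\sqrt{\Delta/n}$. By (3), $\sigma\le4\sqrt{\Delta/n}$. Together with Step 3, this proves $n\eta^2\le C\Delta$. ∎

*Proof of Theorem 3:* Let $\omega=\max_iP_{ii}$, so that $n\omega\ge\operatorname{tr}P\ge1$. Since $P-P^2$ is positive semidefinite, $\sigma^2\le\omega$.

Fix $\ell\ge0$ and put $r=\sqrt\omega\,e^{-2^\ell}$. Let $Z$ be a maximal set of communities whose rows of $P$ are pairwise more than $2r$ apart. For $z\in Z$, define

$$\phi_z(i)=(r-\|P_i-P_z\|)_+.$$

These vectors have disjoint supports. Across an edge $\{i,k\}$, at most two of them change, each by at most $\|P_i-P_k\|$. Hence

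$$\sum_{z\in Z}\phi_z^T(I+L)\phi_z\le nr^2+2\operatorname{tr}(PLP)\le3n\omega.$$

Cauchy–Schwarz in the inner product defined by $I+L$ gives

$$r^2=\phi_z(z)^2\le P_{zz}\,\phi_z^T(I+L)\phi_z.$$

Thus $|Z|\le3n\omega e^{2\cdot2^\ell}$. By maximality, every row of $P$ is within $2r$ of a row indexed by $Z$. Apply Lemma 5 with $F=P$, $\alpha=0$, $M=3n\omega$, and $r_\ell=2\sqrt\omega\,e^{-2^\ell}$. ∎

*Proof of Corollary 1:* The lower bound follows from (3), Jensen's inequality, and $\sum_k\lambda_k=nd_{\rm av}$. For the upper bound, let $g$ be the $i$th column of $P$. Then

$$g_i=g^T(I+L)g\ge g_i^2+\sum_{k\sim i}\big(g_k^2+(g_i-g_k)^2\big)\ge(1+d_i/2)g_i^2.$$

Hence $\sigma_i^2\le P_{ii}\le2/(d_i+2)$, and Theorem 3 applies. ∎

*Proof of Theorem 4:* 1) Take $m=\epsilon_1\mathbf 1$. By Hoeffding's inequality, $\mathbb P_m(|(PY)_i-\epsilon_1|\ge\epsilon_1)\le1/(2n)$ for each $i$. Thus $\mathbf 0\ll PY\ll2\epsilon_1\mathbf 1$ with probability at least $1/2$. By Lemma 2, at least $2^{n-2}e^{-n\epsilon_1^2}$ patterns satisfy these inequalities. Each gives a nondegenerate equilibrium with $o^*\ge-\epsilon_1\mathbf 1$, which is locally exponentially stable by Lemma 3.

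2) By Hoeffding's inequality under $\mathbb P_0$, the number of patterns with $\max_i(Py)_i>2\epsilon_2$ is at most

$$2^nn\,e^{-2\epsilon_2^2/\sigma^2}=N^\circ/n.$$

All other nondegenerate healthy equilibria satisfy $-\epsilon_2\mathbf 1\le o^*\le\epsilon_2\mathbf 1$. Lemma 3 gives both conclusions. ∎

*Proof of Corollary 2:* Constants in this proof may depend on $d$. If $\kappa$ is bounded, then $\sigma\ge1/(1+2d\kappa)\ge c$, and (3) gives $\Delta\asymp\Delta^\circ\asymp n$. We may therefore assume that $\kappa$ is large. By Theorem 2, it suffices to estimate $\eta$.

*Case $d\le3$.* The eigenvalues of $L$ are indexed by $k\in\mathbb Z^d\cap(-\Lambda/2,\Lambda/2]^d$ and satisfy $\lambda_k\asymp\kappa\|k\|^2/\Lambda^2$. Since $\kappa\le\Lambda^2$, for each fixed $\gamma>d/2$ we have

$$\frac1n\sum_k(1+\lambda_k)^{-\gamma}\asymp\kappa^{-d/2}.$$

The choice $\gamma=2$ gives $\sigma^2\asymp\kappa^{-d/2}$. The choice $\gamma=5/3$ and the Hausdorff–Young inequality give $\sum_jp_j^{5/2}\le C\sigma^3$. Consequently, $\eta_1\le Cq\sigma^{6/5}\le C\sigma$, and $s_\ell^2\le C\sigma^2e^{-2^{\ell-2}}$ for $\ell\ge1$. With (5), this gives $\eta\asymp\sigma$.

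*Green function estimates for $d\ge4$.* A row of $P$ is the periodization of

$$g(z)=\kappa^{-1}\int_0^\infty e^{-t/\kappa}\psi_t(z)\,dt,\qquad z\in\mathbb Z^d,$$

where $\psi_t$ is the heat kernel of $\mathbb Z^d$ with unit weights. The uniform estimate recorded in [20, (1.36)], together with transience at $z=0$, gives

$$g(z)\le C\kappa^{-1}(1+\|z\|)^{2-d}e^{-c\|z\|/\sqrt\kappa}.$$

The local central limit theorem gives $\psi_t(z)\ge ct^{-d/2}$ for $t\ge1+\|z\|^2$. Integrating over $[1+\|z\|^2,\,2+2\|z\|^2]$ yields $g(z)\ge c\kappa^{-1}(1+\|z\|)^{2-d}$ for $\|z\|\le\sqrt\kappa$.

Since $\Lambda\ge\sqrt\kappa$, periodization adds at most $C\kappa^{-1}\Lambda^{2-d}$ at each point of $(-\Lambda/2,\Lambda/2]^d$. Counting lattice points in balls, we obtain

$$p_j\le C\kappa^{-1}j^{2/d-1}\ \ (j\le n),\qquad p_j\ge c\kappa^{-1}j^{2/d-1}\ \ (j\le\kappa).\tag{9}$$

*Case $d\ge5$.* By (9), $\sigma\asymp1/\kappa$, $q\asymp\ln\kappa$, and $\eta_1\asymp q^{2/d}/\kappa$. Also $\|\tilde p\|^2\le C\kappa^{-2}q^{4/d-1}$, so (5) gives $\eta_2\le Cq^{2/d}/\kappa$. Hence $\eta\asymp(\ln\kappa)^{2/d}/\kappa$.

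*Case $d=4$.* By (9) and $\sum_jp_j=1$, we have $\sum_{j>\kappa^2}p_j^2\le C\kappa^{-2}$. Using (9) for the remaining terms gives $\sigma^2\asymp\kappa^{-2}\ln\kappa$ and $q\asymp\ln\kappa$. By (5), $\eta\le C(\ln\kappa)/\kappa$.

For $\sqrt\kappa\le j\le\kappa$, we have $\tilde p_j=p_j\ge c\kappa^{-3/2}\ge\kappa^{1/4}\sigma^2$. These indices have levels with $2^\ell\ge\frac14\ln\kappa$, so

$$\eta_2\ge\tfrac12\sqrt{\ln\kappa}\,\Big(\sum_{\sqrt\kappa\le j\le\kappa}p_j^2\Big)^{1/2}\ge c\,\frac{\ln\kappa}{\kappa}.$$

Hence $\eta\asymp(\ln\kappa)/\kappa$. ∎
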